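\documentclass{article}
\usepackage{amsmath,amssymb}
\title{A short correctness proof of V\'agv\"olgyi's\\
semi-decision procedures for the ground word problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ts}{T_\Sigma}
\newcommand{\conv}[1]{\leftrightarrow_{#1}^{*}}
\newcommand{\nf}[1]{{\downarrow_{#1}}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\lhs}{\mathit{lhs}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\NORM}{\mathit{NORM}}
\newcommand{\pr}{\noindent{\bf Proof.\ }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{tet}{Theorem}[section]
\newtheorem{prop}[tet]{Proposition}
\newtheorem{lem}[tet]{Lemma}
\newtheorem{cor}[tet]{Corollary}
\newtheorem{df}[tet]{Definition}
\newtheorem{exa}[tet]{Example}

\begin{document}
\maketitle

\begin{abstract}
V\'agv\"olgyi introduced two semi-decision procedures for the ground word problem of finite term equation systems: \textit{PRO3} for variable preserving systems and \textit{PRO4} for arbitrary ones. We prove both correct by one short argument. It rests on a closure property of sets of ground terms, which handles infinite runs and runs ending with `no' in the same way.
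\end{abstract}

Keywords: term equation systems; ground word problem; extra variables; ground term rewriting systems; equality saturation

\section{Introduction}

A term equation system (TES) $E$ is a finite set of equations between terms over a finite ranked alphabet. A variable of $r$ that is missing from $l$ is an \emph{extra variable} of the equation $l\approx r$. If no equation of $E\cup E^{-1}$ has one, then $E$ is \emph{variable preserving}. The ground word problem asks whether $p\conv E q$ for given ground terms $p$ and $q$. It is undecidable in general \cite{baanip}.

V\'agv\"olgyi \cite{vag} gave the semi-decision procedures \textit{PRO3}, for variable preserving TESs, and \textit{PRO4}, for all TESs. In round $i$ they build finite systems $P_i$ and $Q_i$ of ground equations. The system $P_{i+1}$ is obtained by completing $P_i$ and adding instances of $E\cup E^{-1}$ that apply to the terms already known to equal $p$. The systems $Q_i$ do the same for $q$. The answer is `yes' once $p\conv{P_i\cup Q_i}q$. Failing that, it is `no' once one of the two sequences has received nothing new for one round (\textit{PRO3}) or for two consecutive rounds (\textit{PRO4}). The main result of \cite{vag}, Theorems 5.11 and 6.17 there, says that on their respective inputs both procedures behave as follows.
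\begin{itemize}
\item If $p\conv E q$, the run ends with `yes'.
\item If not, the run ends with `no' or is infinite.
\end{itemize}

The difficulty comes from the extra variables. They may take any ground term as value, but a round tries only finitely many values. The proof in \cite{vag} deals with this twice. An argument on heights shows that every value is eventually tried. A separate chain of lemmas shows that after two idle rounds all later rounds are idle.

We prove the same result, for the same procedures, without either argument. Call a rewrite step from a set $K$ of ground terms \emph{small} if the value of each extra variable is a single symbol applied to subterms of elements of $K$. We show that
\begin{itemize}
\item[(A)] a set closed under small steps is closed under all steps, and
\item[(B)] every small step from the current class of $p$ is absorbed within one round by \textit{PRO3}, and within two rounds by \textit{PRO4}.
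\end{itemize}
Suppose that the class of $p$ stays unchanged for that many rounds, or that the run is infinite. By (B), the set of all terms found equal to $p$ is closed under small steps. By (A), it is the whole $\conv E$-class of $p$. So if $q$ was not found, it is not in that class.

Growing the class of a term until it is closed under the equations is an old idea. It underlies Stephen's procedure for monoids (\cite{ste}, see also Section 9.3 of \cite{cmst}) and equality saturation \cite{tstl,swz}. Our contribution is to isolate (A), whose germ lies in the proof of Lemma 6.9 of \cite{vag}, and to derive the whole theorem from it. The only nontrivial result we quote is Snyder's theorem on ground completion \cite{sny}, which the procedures use as a subroutine.

Section \ref{prel} fixes the notation. Section \ref{subterms} describes the subterms of a class of a ground system. Section \ref{closure} proves (A). Section \ref{main} defines the procedures and proves (B) and the theorem. Section \ref{comp} compares the proof with earlier ones, and Section \ref{concl} draws a consequence for the design of \textit{PRO4}.

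\section{Preliminaries}\label{prel}

Our terminology on rewriting follows \cite{baanip}.

{\bf Terms.} Let $\Sigma$ be a finite ranked alphabet, $\Sigma_m$ its set of symbols of rank $m$, and $\ts$ the set of ground terms. A context $u$ is a ground term with one hole, and $u[t]$ results from filling the hole with $t$. We write $\sub(t)$ for the set of subterms of $t$, including $t$. For $K\subseteq\ts$ let $\sub(K)=\bigcup_{t\in K}\sub(t)$ and
$$\Sigma(K)=\{\,f(t_1,\ldots,t_m)\mid m\geq 0,\ f\in\Sigma_m,\ t_1,\ldots,t_m\in K\,\}.$$
Note that $\Sigma(K)$ contains all constants. By structural induction, $\Sigma(K)\subseteq K$ implies $K=\ts$.

{\bf Term equation systems.} Let $E$ be a TES. An \emph{$E$-step} consists of an equation $l\approx r$ of $E\cup E^{-1}$, a context $u$, and a substitution $\sigma$ of ground terms for the variables of $l$ and $r$. It leads from $u[l\sigma]$ to $u[r\sigma]$. For ground terms, $s\conv E t$ means that a finite sequence of $E$-steps leads from $s$ to $t$. Allowing nonground intermediate terms gives the same relation, since their variables can all be replaced by $s$. The relation $\conv E$ is a congruence on $\ts$, and $t/{\conv E}$ denotes the class of $t$ in $\ts$.

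{\bf Ground systems.} A ground TES (GTES) is a TES without variables. When its equations are used as rules from left to right, it is a ground term rewrite system (GTRS). We regard both as sets of pairs. Two systems are equivalent if they induce the same congruence. For a GTRS $R$, let $\lhs(R)$ be the set of left-hand sides, and $\sub(R)$ the set of subterms of both sides of the rules. We call $R$ \emph{reduced} if no right-hand side is reducible by $R$ and no left-hand side is reducible by another rule.

\begin{prop}[Snyder \cite{sny}]\label{snyder}
Every reduced GTRS is terminating and confluent. There is an algorithm that turns any GTES into an equivalent reduced GTRS.
\end{prop}

Thus for a reduced GTRS $R$, each ground term $t$ has a unique, computable normal form $t\nf R$, and $s\conv R t$ holds exactly when $s\nf R=t\nf R$.

\section{Subterms of a congruence class}\label{subterms}

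Let $R$ be a reduced GTRS and $p\in\ts$. Put
$$L=p/{\conv R}\qquad\mbox{and}\qquad B=\sub(p\nf R)\cup(\sub(R)-\lhs(R)).$$
The set $B$ is finite, although $L$ may be infinite.

\begin{lem}\label{base}
If $s\in\sub(L)$, then $s\nf R\in B$.
\end{lem}
\pr Let $u[s]\in L$ and $w=s\nf R$. Follow the displayed occurrence of $w$ along a reduction $u[w]\rightarrow_R^* p\nf R$. As $w$ is irreducible, no rule is applied at or below its root. So either the occurrence survives to the end, and $w\in\sub(p\nf R)$, or at some step it lies inside the left-hand side being replaced. In the second case $w\in\sub(R)$, and $w\notin\lhs(R)$ by irreducibility.
\eop

The next lemma is needed only to see that each round of the procedures is effective.

\begin{lem}\label{decide}
Given $R$, $p$, and $s\in\ts$, one can decide whether $s\in\sub(L)$.
\end{lem}
\pr For each $f(b_1,\ldots,b_m)\in\Sigma(B)$, draw an edge from every $b_k$ to $f(b_1,\ldots,b_m)\nf R$. We claim that $s\in\sub(L)$ if and only if this finite graph has a path, possibly of length $0$, from $s\nf R$ to $p\nf R$.

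If $u[s]\in L$, then all subterms of $u[s]$ have their normal forms in $B$ by Lemma \ref{base}. Hence the normal forms of the subterms met on the way from $s$ up to the root form such a path. Conversely, an edge from $b$ to $b'$ gives a context $v$ with $v[b]\conv R b'$. Nesting these contexts along the path gives a context $u$ with $u[s]\conv R p$.
\eop

\section{Closure under small steps}\label{closure}

Let $E$ be any TES and $K$ any subset of $\ts$.

\begin{df}{\em
An $E$-step from $u[l\sigma]$ to $u[r\sigma]$ is \emph{$K$-small} if $u[l\sigma]\in K$ and $\sigma(x)\in\Sigma(\sub(K))$ for each extra variable $x$ of $l\approx r$. We denote by $\nxt(K)$ the set of results of all $K$-small steps.}
\end{df}

\begin{lem}\label{small}
If $\nxt(K)\subseteq K$, then $K$ is closed under all $E$-steps.
\end{lem}
\pr We show that every $E$-step from a term $u[l\sigma]\in K$ to $u[r\sigma]$ is $K$-small. This is clear if $l\approx r$ has no extra variable. Suppose that it has one, and let $S=\sub(K)$.

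Take any $t\in\Sigma(S)$, and change $\sigma$ by giving every extra variable the value $t$. This does not affect $u[l\sigma]$, so the new step is $K$-small. Its result lies in $K$ and contains $t$, whence $t\in S$. Thus $\Sigma(S)\subseteq S$. It follows that $S=\ts$, so $\Sigma(S)=\ts$, and the original step is $K$-small too.
\eop

\begin{exa}{\em
The lemma fails if the definition uses $\sub(K)$ in place of $\Sigma(\sub(K))$. Let $\Sigma$ consist of a constant $c$ and unary symbols $g,h$. Let $E=\{\,c\approx h(x)\,\}$ and $K=\{\,h^n(c)\mid n\geq 0\,\}$. Every step from $K$ with $\sigma(x)\in\sub(K)=K$ stays in $K$. However, a $K$-small step leads from $c$ to $h(g(c))\notin K$.
\hfill$\Box$}
\end{exa}

\section{The semi-decision procedures and their correctness}\label{main}

Let $E$ be a TES and $p,q\in\ts$. We restate the construction of \cite{vag}.\footnote{We correct three evident misprints in the arXiv text: $\sub(R)$ covers both sides of the rules, a variable common to $l$ and $r$ has the same value on both sides, and the input of \textit{PRO4} need not be variable preserving.} An \emph{instance} is a ground equation $l\sigma\approx r\sigma$ with $l\approx r$ in $E\cup E^{-1}$.

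Let $\NORM_0=\Sigma_0\cup\sub(p)$. The GTES $P_1$ consists of the instances $l\sigma\approx r\sigma$ such that $l\sigma\in\sub(p)$ and $\sigma$ maps the extra variables into $\NORM_0$. Let $R_1$ be an equivalent reduced GTRS, computed by Proposition \ref{snyder}.

Let $i\geq 1$, and suppose that $R_i$ is defined. Write $\sim_i$ for $\conv{R_i}$ and $t\nf i$ for $t\nf{R_i}$, and put
\begin{align*}
L_i&=p/{\sim_i},\\
B_i&=\sub(p\nf i)\cup(\sub(R_i)-\lhs(R_i)),\\
\NORM_i&=B_i\cup\{\,t\nf i\mid t\in\NORM_{i-1}\cup\Sigma(\NORM_{i-1})\,\}.
\end{align*}
The GTES $P_{i+1}$ consists of $R_i$ and all instances $l\sigma\approx r\sigma$ such that
\begin{itemize}
\item[(a)] $\sigma$ maps the variables of $l$ into $B_i$ and the extra variables into $\NORM_i$,
\item[(b)] $l\sigma\in\sub(L_i)$, and
\item[(c)] $l\sigma\not\sim_i r\sigma$.
\end{itemize}
In \cite{vag}, condition (b) is phrased as $u[(l\sigma)\nf i]\rightarrow_{R_i}^*p\nf i$ for some context $u$. This is the same condition, because $R_i$ is confluent and terminating. If $P_{i+1}=R_i$, we keep $R_{i+1}=R_i$. Otherwise $R_{i+1}$ is a reduced GTRS equivalent to $P_{i+1}$, computed by Proposition \ref{snyder}.

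The same construction started from $q$ yields GTESs $Q_i$ and reduced GTRSs $R'_i$. If $E$ is variable preserving, the sets $\NORM_i$ play no role, and we get the systems used by \textit{PRO3}. The two procedures then differ only in a delay $d$, which is $1$ for \textit{PRO3} and $2$ for \textit{PRO4}.

\medskip
\noindent{\bf Procedures} \textit{PRO3} ($d=1$) and \textit{PRO4} ($d=2$).

\noindent\emph{Input:} ground terms $p,q$ and a TES $E$, variable preserving if $d=1$.

\noindent In round $i=1,2,\ldots$, compute $P_i$, $R_i$, $Q_i$, $R'_i$ and make two tests.
\begin{enumerate}
\item If $p\conv{P_i\cup Q_i}q$, output `yes' and halt.
\item If $i>d$, and $R_{i-d}=\cdots=R_{i-1}=P_i$ or $R'_{i-d}=\cdots=R'_{i-1}=Q_i$, output `no' and halt.
\end{enumerate}

Every round is effective. Indeed, $P_1$ is finite and computable, (a) leaves finitely many candidates for $P_{i+1}$, Lemma \ref{decide} decides (b), and Proposition \ref{snyder} decides (c) and test 1. Since the construction only adds instances and passes to equivalent systems, we have
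\begin{equation}\label{chain}
{\conv{P_i}}={\sim_i}\subseteq{\sim_{i+1}}\subseteq{\conv E}\qquad\mbox{for } i\geq 1,
\end{equation}
and likewise for the systems $Q_i$. In particular, $L_1\subseteq L_2\subseteq\cdots$.

\begin{lem}\label{progress}
Let $d=2$, or let $d=1$ and $E$ be variable preserving. Then $\nxt(L_i)\subseteq L_{i+d}$ for each $i\geq 1$.
\end{lem}
\pr Consider an $L_i$-small step from $u[l\sigma]$ to $u[r\sigma]$. Put $j=i+d-1$ and $\tau(x)=\sigma(x)\nf j$. We check that $l\tau\approx r\tau$ satisfies (a) and (b) in the definition of $P_{j+1}$.

Condition (b) holds because $u[l\tau]\sim_j u[l\sigma]\sim_j p$. If $x$ occurs in $l$, then $\sigma(x)\in\sub(L_j)$, so $\tau(x)\in B_j$ by Lemma \ref{base}. If $x$ is an extra variable, then $d=2$ and $j=i+1$. Moreover $\sigma(x)=f(t_1,\ldots,t_m)$ with all $t_k\in\sub(L_i)$. Lemma \ref{base} gives $t_k\nf i\in B_i\subseteq\NORM_i$, so by (\ref{chain}),
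$$\tau(x)=f(t_1\nf i,\ldots,t_m\nf i)\nf{j}\in\NORM_{j}.$$
Thus (a) holds as well.

Now either (c) fails, or $l\tau\approx r\tau$ belongs to $P_{j+1}$. In both cases $l\tau\sim_{j+1}r\tau$. Therefore $u[r\sigma]\sim_{j+1}u[r\tau]\sim_{j+1}u[l\tau]\sim_{j+1}p$.
\eop

\begin{tet}\label{correct}
Let $E$ be a TES and $p,q\in\ts$. On this input run \textit{PRO4} or, provided that $E$ is variable preserving, \textit{PRO3}. If $p\conv E q$, then the run ends with `yes'. Otherwise it ends with `no' or is infinite.
\end{tet}
\pr By (\ref{chain}) and its analogue for $Q_i$, the answer `yes' implies $p\conv E q$. Now assume that the run never answers `yes'. We must show that $(p,q)\notin{\conv E}$. By Lemma \ref{small}, it suffices to find a set $K$ with
$$p\in K,\qquad q\notin K,\qquad \nxt(K)\subseteq K.$$
For every round $i$ that is executed we have $p\in L_i$, and $q\notin L_i$ because test 1 fails.

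\emph{Case 1:} the run ends with `no' in round $i$. By the symmetry between $p$ and $q$, we may assume that $R_{i-d}=P_i$. Then $L_{i-d}=L_i$, so by Lemma \ref{progress} we can take $K=L_i$.

\emph{Case 2:} the run is infinite. Take $K=\bigcup_{i\geq 1}L_i$. The fact that a given step is $K$-small is witnessed by finitely many elements of $K$, and these lie in a common $L_i$. So the step is $L_i$-small, and by Lemma \ref{progress} its result is in $L_{i+d}\subseteq K$.
\eop

The introduction of \cite{vag} also states a halting criterion for \textit{PRO3}. It is not needed for Theorem \ref{correct}, but we can now prove it for both procedures.

\begin{cor}\label{halt}
The run in Theorem \ref{correct} is finite if and only if for some $j\geq 1$,
$$p\conv{P_j\cup Q_j}q,\quad\mbox{or}\quad p/{\conv{P_j}}=p/{\conv E},\quad\mbox{or}\quad q/{\conv{Q_j}}=q/{\conv E}.$$
\end{cor}
\pr The answer `yes' gives the first condition. The answer `no' gives the second or the third, by Case 1 above and (\ref{chain}).

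Conversely, the first condition stops the run by round $j$. By symmetry it remains to treat the second. Then $L_i=L_j=p/{\conv E}$ for all $i\geq j$. By Lemma \ref{base}, $\sim_j$ has finitely many classes on $S=\sub(L_j)$. Suppose that $i\geq j$ and an instance $l\sigma\approx r\sigma$ is added to $R_i$. Then $l\sigma\in S$ by (b), and $r\sigma\in S$ since $L_j$ is closed under $E$-steps. By (c), $\sim_{i+1}$ has fewer classes on $S$ than $\sim_i$. Hence $R_i=P_{i+1}=R_{i+1}$ for all large $i$, and test 2 rules out an infinite run.
\eop

\section{Comparison with earlier proofs}\label{comp}

{\bf The original proof.} The only earlier proof of the full theorem known to us is V\'agv\"olgyi's \cite{vag}; we use the numbering of the arXiv version. It treats \textit{PRO3} in Section 5 and starts afresh for \textit{PRO4} in Section 6. There it follows two lines of argument.

First, Lemma 6.5 shows that $\NORM_i$ contains the normal forms of all terms of height at most $i$. Lemma 6.13 uses this, in an induction on the length of a conversion, to find a round that captures the conversion.

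Second, Lemmas 6.9--6.12 show that two idle rounds are followed by idle rounds only. They distinguish two cases according to whether the sets $\NORM_i$ are still growing. Lemma 6.14 then combines the two lines to justify the answer `no'.

Our proof uses no heights and never compares two of the sets $\NORM_i$. The proof of Theorem \ref{correct} also never considers the rounds after the halt. Lemma \ref{small} applies directly both to a class that has stopped growing and to the union of all the classes. The two halting rules become the values $d=1$ and $d=2$ in Lemma \ref{progress}.

Several ingredients are adapted from \cite{vag}. Normalizing the substitution, as in Lemma \ref{progress}, occurs in the proof of Lemma 6.13 there. The proof of Lemma 6.9 observes that in an idle round the values tried for an extra variable must already lie in $B_i$. Lemma \ref{small} turns this observation into a statement about arbitrary sets of terms. Our Section \ref{subterms} is a condensed form of the reachability analysis in Section 3 of \cite{vag}. Following an occurrence, as in Lemma \ref{base}, is a standard device; see also Lemmas 1 and 4 of Han and Lynch \cite{hl}.

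{\bf Equality saturation.} Suciu, Wang, and Zhang \cite{swz} define equality saturation as a least fixpoint on possibly infinite tree automata. Their Lemma 22 shows that the classes of the fixpoint are closed under rewriting, and their finite convergence lemma (Lemma 26) is a relative of Corollary \ref{halt}. Their rules have no extra variables, so for $E\cup E^{-1}$ their setting is the variable preserving one. In that setting Lemma \ref{small} is trivial, and our argument is essentially the closure argument of \cite{swz} and of Section 5 of \cite{vag}. Lemma \ref{small} extends this argument to arbitrary TESs.

\section{Conclusion}\label{concl}

We derived the correctness of \textit{PRO3} on variable preserving TESs, and of \textit{PRO4} on arbitrary TESs, from one closure property and the inclusion $\nxt(L_i)\subseteq L_{i+d}$.

The proof also shows why \textit{PRO4} waits for two rounds. The set $\NORM_i$ applies the symbols of $\Sigma$ to the values of the previous round, and so lags one round behind $B_i$. Suppose that for $i\geq 1$ we replace it by $\{\,t\nf i\mid t\in\Sigma(B_i)\,\}$. Then the proof of Lemma \ref{progress} goes through with $j=i$, since $f(t_1\nf i,\ldots,t_m\nf i)\in\Sigma(B_i)$. The proof of Theorem \ref{correct} is unchanged. With this choice of values, the one-round halting rule of \textit{PRO3} is therefore correct for every TES.

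\end{document}
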